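\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharing punctuality in periodic impulse control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a finite-dimensional linear system, without eigenvalues on the imaginary axis, on which $\hbar$ controllers apply impulses in turn. They follow a timetable of period $t_\hbar$, but the $k$-th controller may miss its instants by up to $\delta_k$. We show that either one feedback law serves all timetables, or $\delta_1\cdots\delta_\hbar$ must be exponentially small in $t_\hbar$. We then locate the threshold when the unstable eigenvalues $\lambda_1>\dots>\lambda_d$ are real and simple, the control matrices are in general position, the gaps are long and the errors are small. If every controller has $m<d$ inputs, the threshold is, up to a constant factor,
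\[
\delta_1\cdots\delta_\hbar=\exp\Big(-\frac{t_\hbar}{m}(\lambda_{m+1}+\dots+\lambda_d)\Big).
\]
Below it, a linear feedback that reads the current timing error stabilizes the system. Above it, no nonanticipative control can guarantee a bounded state. For unequal numbers of inputs, the threshold is given by an explicit sorting map. For simple complex eigenvalues, the same exponents hold, with real parts, along a set of periods of density one.
\end{abstract}

\section{Introduction}

\subsection{Control system and strategy}

Let $A\in\R^{n\times n}$ and $B_k\in\R^{n\times m_k}$, $k=1,\dots,\hbar$. As in Qin, Wang and Yu \cite{QWY}, a \emph{timetable} is a sequence $\Lambda_\hbar=\{t_j\}_{j\ge0}$ with
\[
0=t_0<t_1<t_2<\cdots,\qquad t_{j+\hbar}=t_j+t_\hbar .
\]
Its \emph{gaps} are $\tau_j:=t_j-t_{j-1}$. We also fix \emph{tolerances} $\delta=(\delta_1,\dots,\delta_\hbar)$ with $0<\delta_k<\frac12\min_j\tau_j$. Anything indexed by $k=1,\dots,\hbar$ is extended $\hbar$-periodically. The impulses actually occur at the instants
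\[
s_j=t_j+\e_j,\qquad |\e_j|\le\delta_j\quad(j\ge1),
\]
and we put $s_0:=0$. The control system is
\begin{equation}\label{sys}
\begin{cases}
x'(t)=Ax(t),& t\ge0,\ t\notin\{s_j\}_{j\ge1},\\
x(s_j^+)=x(s_j)+B_ju_j,& j\ge1,\\
x(0)=x_0 .
\end{cases}
\end{equation}
We add three comments.
\begin{itemize}
\item When all errors $\e_j$ vanish and all $m_k$ are equal, \eqref{sys} is the system of \cite{QWY}. There it is read as a cooperation of $\hbar$ persons, and we keep this language. The number $\delta_k$ measures the punctuality of person $k$.
\item A control is \emph{nonanticipative} if each $u_j$ is a function of $x_0,\e_1,\dots,\e_j$. No linearity or regularity is required. So each person knows the whole past and the present time, but not the coming errors.
\item \emph{Throughout the paper, $A$ has no eigenvalue on the imaginary axis.} Its stable subspace is denoted by $W_0$.
\end{itemize}

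\subsection{Main problems}

We use a weak notion for negative results and a strong one for positive results.
\begin{itemize}
\item $(\Lambda_\hbar,\delta)$ is \emph{tolerable} if, for each $x_0$, some nonanticipative control keeps $x(\cdot)$ bounded for every sequence of errors. The bound may depend on the sequence.
\item $(\Lambda_\hbar,\delta)$ is \emph{linearly stabilizable} if there are continuous maps $F_k:[-\delta_k,\delta_k]\to\R^{m_k\times n}$ and constants $M,\mu>0$ such that the law $u_j=F_j(\e_j)x(s_j)$ gives $|x(t)|\le Me^{-\mu t}|x_0|$ for all $x_0$, all $t\ge0$ and all sequences of errors.
\end{itemize}
We ask the following questions.
\begin{itemize}
\item For which pairs $(A,\{B_k\}_{k=1}^\hbar)$ is punctuality unnecessary?
\item When it is necessary, how punctual must the persons be? Can a punctual person make up for a careless one?
\item Does the answer depend on the order of the persons, or on the location of the instants within a period?
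\end{itemize}

These questions come from Theorems 1.2 and 1.3 of \cite{QWY}. There it is proved that a stabilizing timetable exists if and only if $(A,(B_1,\dots,B_\hbar))$ passes the Hautus test. If the spectrum of $A$ is real, then every timetable is stabilizing, however sparse it is. This criterion shows no cost for a long period, and it does not depend on how the inputs are divided among the persons. However, the feedback law is computed from the exact gaps. We will see that both the period and the division of the inputs matter once the gaps are inexact.

\subsection{Main results}

The first theorem applies to arbitrary control matrices.

\begin{theorem}\label{T1}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are constant matrices $F_1,\dots,F_\hbar$ such that, whenever $0<a\le b$, the law $u_j=F_jx(s_j)$ makes \eqref{sys} exponentially stable, uniformly over all instants with $a\le s_j-s_{j-1}\le b$.
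\item[(ii)] Every $(\Lambda_\hbar,\delta)$ is tolerable.
\item[(iii)] There are $A$-invariant subspaces $W_0\subset W_1\subset\dots\subset W_l=\R^n$ and indices $k_1,\dots,k_l$ such that $W_i\subset W_{i-1}+\Ran B_{k_i}$ for $1\le i\le l$.
\end{enumerate}
If they fail, there are $C,c>0$ such that every tolerable $(\Lambda_\hbar,\delta)$ with $\max_k\delta_k\le1$ satisfies $\delta_1\cdots\delta_\hbar\le Ce^{-ct_\hbar}$.
\end{theorem}

For example, let $A=\diag(2,1)$ and $B_2=(1,1)^\top$. Then (iii) holds if $B_1=(1,0)^\top$ and fails if $B_1=(1,-1)^\top$, although $(B_1,B_2)$ is invertible in both cases.

The other two theorems find the exact rate, and they need some notation. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ in the right half-plane are simple. Order them by decreasing real part, and break ties by decreasing imaginary part. Put
\[
D:=\diag(\lambda_1,\dots,\lambda_d),\qquad \alpha_r:=\operatorname{Re}\lambda_r,\qquad\alpha:=(\alpha_1,\dots,\alpha_d).
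\]
Let the rows of $\Pi\in\C^{d\times n}$ be corresponding left eigenvectors, so that $\Pi A=D\Pi$.

Let $1\le m<d$. A \emph{diagram} is a nonempty set $Y\subset\{1,\dots,d-m\}\times\{0,1,2,\dots\}$ with two properties. If $(s,i)\in Y$, then $(s',i')\in Y$ whenever $1\le s'\le s$ and $0\le i'\le i$. Moreover, at most $m$ elements of $Y$ have $i\ge1$. In particular $|Y|\le d$.

Given $B\in\R^{n\times m}$, split $G=\Pi B$ into its first $m$ rows $G'$ and the remaining rows $G''$. We say that $B$ is in \emph{general position} if $G'$ is invertible and the rows $\phi_s$ of $(-G''G'^{-1},\,I_{d-m})$ satisfy
\begin{equation}\label{gp}
\det\big(\text{first $|Y|$ entries of }\phi_sD^i\big)_{(s,i)\in Y}\ne0\quad\text{for every diagram }Y .
\end{equation}
By Lemma \ref{Lgp}, this holds for all $B$ outside a closed set of measure zero. For $m=1$, it just means that $(A,B)$ is stabilizable. Our assumption is:
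\begin{itemize}
\item[\textbf{(H)}] The unstable eigenvalues of $A$ are simple. For each $k$, $1\le m_k<d$ and $B_k$ is in general position.
\end{itemize}
For $g\in(0,\infty)^\hbar$, we write $e^{-g}:=(e^{-g_1},\dots,e^{-g_\hbar})$. A measurable set $S\subset(0,\infty)$ has \emph{density one} if $|S\cap(0,R)|/R\to1$ as $R\to\infty$.

\begin{theorem}\label{T2}
Assume \textbf{(H)} and $m_1=\dots=m_\hbar=m$. Put
\[
\gamma:=\frac1m(\alpha_{m+1}+\dots+\alpha_d).
\]
\begin{enumerate}
\item[(i)] Let $\lambda_1,\dots,\lambda_d$ be real. There are $T_0,\delta_0,C>0$, depending only on $(A,\{B_k\})$, such that whenever $\min_k\tau_k\ge T_0$ and $\max_k\delta_k\le\delta_0$,
\begin{align*}
\delta_1\cdots\delta_\hbar\le C^{-1}e^{-\gamma t_\hbar}&\ \Longrightarrow\ (\Lambda_\hbar,\delta)\text{ is linearly stabilizable},\\
\delta_1\cdots\delta_\hbar\ge Ce^{-\gamma t_\hbar}&\ \Longrightarrow\ (\Lambda_\hbar,\delta)\text{ is not tolerable}.
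\end{align*}
\item[(ii)] Allow complex eigenvalues, and fix $\Lambda_\hbar$ and $g\in(0,\infty)^\hbar$. If $\sum_kg_k>\gamma t_\hbar$, then $(T\Lambda_\hbar,e^{-Tg})$ is linearly stabilizable for all $T$ in a set of density one. If $\sum_kg_k<\gamma t_\hbar$, it is not tolerable for all $T$ in a set of density one.
\end{enumerate}
\end{theorem}

We comment on Theorem \ref{T2} in the setting of (i).
\begin{itemize}
\item Punctuality is transferable, since only the product of the tolerances matters. The order of the persons and the location of the instants change the threshold by a bounded factor at most.
\item Several inputs help in two ways. The $m$ fastest modes drop out of the exponent, and the remaining sum is divided by $m$.
\item Taking turns has a price. With a common tolerance, the threshold for that tolerance is of order $\exp(-\frac{t_\hbar}{m\hbar}\sum_{r>m}\lambda_r)$. Suppose instead that one person holds the whole matrix $(B_1,\dots,B_\hbar)$ and acts once per period. If $d>m\hbar$ and this matrix is in general position, the threshold improves to $\exp(-\frac{t_\hbar}{m\hbar}\sum_{r>m\hbar}\lambda_r)$.
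\item Under \textbf{(H)}, each person could stabilize the system alone with exact timing. Teams in which some member cannot do so are covered only by Theorem \ref{T1}.
\end{itemize}

The third theorem allows unequal numbers of inputs. Let $a\in\R^d$ be nonincreasing, $1\le m<d$ and $h>0$. We define $\mathcal R_{m,h}(a)\in\R^d$ by the following rule:
\begin{quote}
delete $a_1,\dots,a_m$; insert the $m$ largest of the numbers $a_r-ih$, where $r>m$ and $i=1,2,\dots$, counted with multiplicity; then sort in nonincreasing order.
\end{quote}
Given $\Lambda_\hbar$ and $g\in(0,\infty)^\hbar$, put
\[
\mathcal M_k(a):=\mathcal R_{m_k,g_k}(a)+\tau_k\alpha,\qquad
\mathcal M:=\mathcal M_1\circ\dots\circ\mathcal M_\hbar,\qquad
\chi(\Lambda_\hbar,g):=\lim_{L\to\infty}\frac{(\mathcal M^L0)_1}{L}.
\]
The limit exists by Lemma \ref{Lsort}.

\begin{theorem}\label{T3}
Assume \textbf{(H)}.
\begin{enumerate}
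\item[(i)] Let $\lambda_1,\dots,\lambda_d$ be real. There are $T_0,\delta_0,C>0$, depending only on $(A,\{B_k\})$, with the following property. Let $\min_k\tau_k\ge T_0$, $\delta=e^{-g}$ and $\max_k\delta_k\le\delta_0$. Then $(\Lambda_\hbar,\delta)$ is linearly stabilizable if $\chi(\Lambda_\hbar,g)\le-C$, and it is not tolerable if $\chi(\Lambda_\hbar,g)\ge C$.
\item[(ii)] Allow complex eigenvalues, and fix $\Lambda_\hbar$ and $g$. If $\chi(\Lambda_\hbar,g)<0$, then $(T\Lambda_\hbar,e^{-Tg})$ is linearly stabilizable for all $T$ in a set of density one. If $\chi(\Lambda_\hbar,g)>0$, it is not tolerable for all $T$ in a set of density one.
\end{enumerate}
Moreover, in the positive statements of this theorem and of Theorem \ref{T2}, one can take
\begin{equation}\label{law}
F_k(\e)=-\big(B_k^\top P_k(\e)B_k\big)^{-1}B_k^\top P_k(\e),\qquad P_k(\e):=e^{-\e A^\top}P_ke^{-\e A},
\end{equation}
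with suitable positive semidefinite matrices $P_k$. If all tolerances are equal, one can take constant gains. These keep the system exponentially stable even when the errors accumulate, provided that each actual gap differs from its nominal value by at most twice the tolerance.
\end{theorem}

Two notes on Theorem \ref{T3} follow.
\begin{itemize}
\item The product law fails for unequal numbers of inputs. Take $d=3$, $\hbar=2$, $m_1=2$ and $m_2=1$. Every value of $\mathcal M_1$ has the form $(c,c-g_1,c-2g_1)+\tau_1\alpha$. Applying $\mathcal M$ to such a vector increases $c$ by
\[
\chi=\min\{\,t_2\alpha_3-2g_1,\ \ \tau_1\alpha_2+\tau_2\alpha_3-g_1-g_2\,\}.
\]
So the set $\{g:\chi<0\}$ need not be convex, and the location of the instants matters. For real eigenvalues, the weaker person helps most by acting shortly before the stronger one.
\item The law \eqref{law} is the law of \cite{QWY} with zero control weight, corrected by the current error. With equal tolerances, no correction is needed, and the persons need no clock.
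\end{itemize}

\subsection{Novelties of this paper}

\begin{itemize}
\item Our results concern several persons or several inputs. We have not found in the literature a sharp trade-off between the timing errors of different controllers, the exponent $\gamma$ for $m\ge2$, or the sorting map.
\item The negative results hold for all nonanticipative controls, while the positive results use memoryless linear laws. Under the assumptions of Theorem \ref{T2}(i), memory and nonlinearity therefore gain a bounded factor at most.
\item The main tool is Proposition \ref{key}. Up to bounded factors, it reduces one step of min--max dynamic programming to the operation $\mathcal R_{m,h}$ on a list of $d$ numbers.
\end{itemize}

\subsection{Related works}

\begin{itemize}
\item For stabilization with uncertain impulse or sampling instants, see \cite{Briat,Hetel,OF,SL} and their references.

In \cite{Briat}, quadratic stabilization of impulsive systems under dwell-time constraints is expressed by convex conditions. The work \cite{OF} uses robust matrix inequalities for aperiodic sampling, and \cite{SL} gives a robust control design for sampling jitter. These works provide tests and designs for a given range of gaps. We determine the order of the largest range that any controller can handle.

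\item Limits on other timing uncertainties are studied in \cite{OWYH,QZC,WOH}.

The papers \cite{WOH} and \cite{OWYH} concern unknown offsets between the clocks of a sensor and a controller. For first-order plants, they obtain tight bounds for time-invariant linear controllers and for causal controllers, respectively. The paper \cite{QZC} bounds the delay margin of time-invariant linear controllers. In our problem, the present time is known exactly and only the coming instants are uncertain.

\item Theorem \ref{T2} resembles the data-rate theorem \cite{NE} and the channel allocation theorem of \cite{QGC}, where a total capacity is compared with the instability of the plant. Here each impulse supplies $m\log(1/\delta_k)$, and the $m$ fastest modes are not charged.

\item Three standard tools are borrowed. Norms defined by min--max costs are classical Lyapunov functions in robust control; see \cite{Bl}. Growth rates of monotone, additively homogeneous maps are treated in \cite{GG}. Finally, we use the following weak form of John's theorem \cite{John}: for each norm $\nu$ on a real or complex space of dimension $d$, there is an inner product norm $\|\cdot\|$ with
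\begin{equation}\label{john}
\|\cdot\|\le\nu\le d\,\|\cdot\| .
\end{equation}
\end{itemize}

\subsection{Plan of this paper}

Theorem \ref{T1} is proved in Section 2, and Theorems \ref{T2} and \ref{T3} in Section 3. Section 4 lists what remains open.

\section{Proof of main results (Part I)}

\subsection{An estimate on short intervals}

\begin{lemma}\label{Lshort}
Let $S$ be a real or complex $q\times q$ matrix. There are $C\ge1$ and $\delta_*\in(0,1]$ such that, for every seminorm $p$, every vector $y$ and every $\rho\in(0,\delta_*]$,
\[
C^{-1}\max_{0\le i<q}\rho^ip(S^iy)\le\max_{|\e|\le\rho}p(e^{\e S}y)\le C\max_{0\le i<q}\rho^ip(S^iy).
\]
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, $e^{\e S}=\sum_{i<q}(\e^i/i!+O(\e^q))S^i$ with scalar coefficients. Hence
\[
e^{\theta\rho S}=\sum_{i<q}\Big(\frac{\theta^i}{i!}+O(\rho)\Big)(\rho S)^i\qquad(|\theta|\le1),
\]
which gives the upper bound. Now fix $q$ distinct values of $\theta$. For small $\rho$, the matrix of coefficients is close to a fixed invertible matrix. So each $(\rho S)^i$ is a combination of the corresponding $e^{\theta\rho S}$ with bounded coefficients. This gives the lower bound.
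\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The implication (i)$\Rightarrow$(ii) is clear. The rest takes two steps.

\medskip
\noindent\emph{Step 1. We prove (iii)$\Rightarrow$(i).}

Write $W_i=W_{i-1}\oplus X_i$. Choose linear maps $v_i:X_i\to\R^{m_{k_i}}$ with $\xi+B_{k_i}v_i\xi\in W_{i-1}$ for all $\xi\in X_i$. Define $F_k$ to be $v_i$ on $X_i$ when $k_i=k$, and to be zero on $W_0$ and on the other $X_i$.

Each map $I+B_kF_k$ preserves every $W_i$, and so does the free flow. Moreover, $I+B_{k_i}F_{k_i}$ maps $W_i$ into $W_{i-1}$. Hence the state lies in $W_0$ after $l\hbar$ impulses, whatever the instants are. From then on the feedback vanishes and the state decays exponentially. The constants are uniform when the gaps are at most $b$.

\medskip
\noindent\emph{Step 2. We prove the last assertion when (iii) fails.}

Starting from $W_0$, extend a strictly increasing chain of the kind in (iii) as long as possible. It stops at an invariant subspace $W\ne\R^n$. Bars will denote objects induced on $\R^n/W$, which we give a Euclidean norm. Below, $c_1,c_2,\dots$ are positive constants that depend only on the pair.

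Since $W\supset W_0$, there is $\mu>0$ with $|e^{t\bar A}\xi|\ge c_1e^{\mu t}|\xi|$ for $t\ge0$. Since the chain cannot be extended, no $\Ran\bar B_k$ contains a nonzero $\bar A$-invariant subspace. So, if $p_k$ is the distance to $\Ran\bar B_k$, then $\max_{i<n}p_k(\bar A^i\xi)\ge c_2|\xi|$. Lemma \ref{Lshort}, with $\rho=\delta_*\delta_k$, gives
\begin{equation}\label{obs}
\max_{|\e|\le\delta_k}p_k(e^{\e\bar A}\xi)\ge c_3\delta_k^n|\xi|\qquad\text{when }\delta_k\le1 .
\end{equation}
Put $\xi_0:=\bar x_0$ and $\xi_j:=e^{-\e_j\bar A}\bar x(s_j^+)$. Then
\[
e^{\e_j\bar A}\xi_j=e^{\e_j\bar A}e^{\tau_j\bar A}\xi_{j-1}+\bar B_ju_j .
\]
Fix $x_0\notin W$ and a nonanticipative control. The vector $\xi_{j-1}$ does not depend on $\e_j$. So we can choose $\e_j$ to attain the maximum in \eqref{obs} for $\xi=e^{\tau_j\bar A}\xi_{j-1}$. Whatever $u_j$ is, this gives
\[
|\xi_j|\ge c_4\delta_j^ne^{\mu\tau_j}|\xi_{j-1}| .
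\]
Thus the state is unbounded unless $c_4^\hbar(\delta_1\cdots\delta_\hbar)^ne^{\mu t_\hbar}\le1$. This is the asserted bound. It fails when all $\delta_k=1$ and the gaps are long, so (ii)$\Rightarrow$(iii) follows as well. \qed

\section{Proof of main results (Part II)}

In this section we assume \textbf{(H)}, and we write $G_k:=\Pi B_k$ and $Z_k:=e^{\tau_kD}$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{Lgp}
Let $1\le m<d$. The matrices $B\in\R^{n\times m}$ that are not in general position form a proper algebraic subset. For $m=1$, general position holds if and only if all entries of $\Pi B$ are nonzero.
\end{lemma}

\begin{proof}
Fix a diagram $Y$. Let $n_s$ be the number of its elements with first coordinate $s$. Then $n_1+\dots+n_s\le m+s$.

Consider the linear space of complex $(d-m)\times d$ matrices $\Psi$ whose $s$-th row $\psi_s$ vanishes beyond column $m+s$. Let $\Delta(\Psi)$ be the determinant in \eqref{gp}, with $\psi_s$ in place of $\phi_s$. Split $\{1,\dots,|Y|\}$ into consecutive blocks of lengths $n_1,n_2,\dots$, and let $\psi_s$ be the indicator vector of block $s$. This $\Psi$ lies in our space. Up to sign, $\Delta(\Psi)$ is a product of Vandermonde determinants in distinct eigenvalues. So $\Delta$ is a nonzero polynomial.

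Hence there is $\Psi$ with $\Delta(\Psi)\ne0$ whose last $d-m$ columns form an invertible lower triangular matrix $S$. Since $Y$ is a diagram, replacing $\Psi$ by $S^{-1}\Psi$ does not change the span of the rows $\psi_sD^i$, $(s,i)\in Y$. Therefore $\Delta$ is nonzero at some matrix $(X,I_{d-m})$.

Every $X$ equals $-G''G'^{-1}$ for some complex $G$, and $\Pi$ maps $\C^n$ onto $\C^d$. After clearing denominators, general position is thus the nonvanishing of finitely many nonzero polynomials in $B$. Their product does not vanish identically on the real matrices.

Let $m=1$ and $\Pi B=(\beta_1,\dots,\beta_d)^\top$. The diagrams are $\{(1,0),\dots,(q,0)\}$ with $q<d$, and these sets with $(1,1)$ added. Their determinants are $\pm\beta_{q+1}/\beta_1$ and $\pm(\lambda_1-\lambda_2)\beta_2/\beta_1$, respectively.
\end{proof}

\begin{lemma}\label{Lsort}
\begin{enumerate}
\item[(i)] Each $\mathcal M_k$ is nonexpansive in the maximum norm. The limit $\chi=\chi(\Lambda_\hbar,g)$ exists, is finite, and equals $\inf_L(\mathcal M^L0)_1/L$.
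\item[(ii)] There is $c$, independent of $L$, with $(\mathcal M^L0)_d\ge L\min\{\chi,t_\hbar\alpha_d\}-c$.
\item[(iii)] Let $m_1=\dots=m_\hbar=m$, and put $\bar\chi:=\frac m{d-m}\big(\gamma t_\hbar-\sum_kg_k\big)$. Then $\chi\ge\bar\chi$, with equality if $\bar\chi<t_\hbar\alpha_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\mathcal R_{m,h}(a)$. The numbers $a_{m+1}-ih$, $1\le i\le m$, are among the candidates for insertion. Hence
\begin{equation}\label{ends}
b_1=a_{m+1}\le a_1,\qquad b_d\ge\min\{a_d,\ b_1-mh\}\ge a_d-mh .
\end{equation}

(i) The $r$-th largest member of a family is a nondecreasing function of the members. So $\mathcal M_k$ is order preserving. It also commutes with adding a constant to all entries. These two facts give nonexpansiveness. They also show that $\mu_L:=(\mathcal M^L0)_1$ is subadditive in $L$. By \eqref{ends}, $\mu_L\ge-L\sum_km_kg_k$. Fekete's lemma now gives (i).

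(ii) Consider the $\hbar$ steps that lead from $\mathcal M^L0$ to $\mathcal M^{L+1}0$. By \eqref{ends}, step $k$ raises the first entry by at most $\tau_k\alpha_1$. So each vector $b$ met in these steps has $b_1\ge\mu_{L+1}-t_\hbar\alpha_1$. Put $c:=t_\hbar\alpha_1+\max_km_kg_k$. Using \eqref{ends} at each step, we get
\[
(\mathcal M^{L+1}0)_d\ge\min\{(\mathcal M^L0)_d+t_\hbar\alpha_d,\ \mu_{L+1}-c\}.
\]
Since $\mu_{L+1}\ge(L+1)\chi$, (ii) follows by induction.

(iii) Let $c_1\ge\dots\ge c_m$ be the $m$ largest of the numbers $a_r-ih$ with $r>m$ and $i\ge0$. The inserted numbers are $c_1-h,\dots,c_m-h$. The first $m$ entries of $b$ are $c_1,\dots,c_m$, because each of these is either kept or inserted. Therefore
\[
\sum_{r>m}b_r=\sum_{r>m}a_r-mh .
\]
So the mean of the last $d-m$ entries of $\mathcal M^L0$ is $L\bar\chi$. Comparing it with the first and last entries, and using (ii), we obtain $\min\{\chi,t_\hbar\alpha_d\}\le\bar\chi\le\chi$. This proves (iii).
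\end{proof}

We next set up dynamic programming. The vectors $y_0:=\Pi x_0$ and $y_j:=e^{-\e_jD}\Pi x(s_j^+)$ satisfy
\begin{equation}\label{rec}
y_j=Z_jy_{j-1}+e^{-\e_jD}G_ju_j .
\end{equation}
For a norm $\nu$ on $\C^d$, define the seminorm
\[
\mathcal S_k\nu(y):=\max_{|\e|\le\delta_k}\ \min_{u\in\C^{m_k}}\nu(y+e^{-\e D}G_ku).
\]
Starting from the Euclidean norm $\nu^0:=|\cdot|$ and from $a^0:=0$, put
\begin{equation}\label{iter}
\nu^{l+1}(y):=\mathcal S_k\nu^l(Z_ky),\qquad a^{l+1}:=\mathcal M_k(a^l),\qquad\text{where }k\equiv-l\pmod\hbar .
\end{equation}
Thus $a^{\hbar L}=\mathcal M^L0$.

When all tolerances equal $\rho$, we also consider \emph{accumulating errors}. This means that $\eta_j:=s_j-s_{j-1}-\tau_j$ is only required to satisfy $|\eta_j|\le2\rho$, which includes the original case. The vectors $y_j:=\Pi x(s_j^+)$ then satisfy
\begin{equation}\label{rec2}
y_j=e^{\eta_jD}Z_jy_{j-1}+G_ju_j .
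\end{equation}
The corresponding operator is
\[
\mathcal S_k'\nu(y):=\max_{|\eta|\le2\rho}\ \min_{u\in\C^{m_k}}\nu(e^{\eta D}y+G_ku).
\]

\begin{lemma}\label{Ldp}
Let $J$ be a positive multiple of $\hbar$, and suppose that $\nu^0,\dots,\nu^J$ are norms.
\begin{enumerate}
\item[(i)] If $\nu^J\ge2|\cdot|$, then $(\Lambda_\hbar,\delta)$ is not tolerable.
\item[(ii)] If $\nu^J\le(2d)^{-J}|\cdot|$, then $(\Lambda_\hbar,\delta)$ is linearly stabilizable by a law of the form \eqref{law}.
\item[(iii)] If the hypothesis of (ii) holds with $\mathcal S'_k$ in place of $\mathcal S_k$ in \eqref{iter}, then constant gains give exponential stability, uniformly over accumulating errors.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{rec} and \eqref{iter},
\begin{equation}\label{dp}
\nu^{J-j+1}(y_{j-1})=\max_{\e_j}\min_{u_j}\nu^{J-j}(y_j),\qquad1\le j\le J .
\end{equation}

(i) Fix $x_0$ with $y_0\ne0$, and fix a nonanticipative control. Choose each $\e_j$ to attain the maximum in \eqref{dp}. Then $|y_J|\ge\nu^J(y_0)\ge2|y_0|$. Repeating this makes the state unbounded.

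(ii) Put $\kappa:=1/(2d)$. Choose each $u_j$ to attain the minimum in \eqref{dp}. Then $|y_J|\le\kappa^J|y_0|$, and the intermediate $y_j$ are bounded by a constant times $|y_0|$. We can repeat this. We can also start at any index, by using zero controls until a new period begins. So, from any state at any index $j$, some complex nonanticipative control gives
\begin{equation}\label{decay}
|y_{j+l}|\le C\kappa^l|y_j|\quad\text{for all }l\ge0\text{ and all errors}.
\end{equation}

Let $X\subset\R^n$ be the unstable subspace of $A$, and let $\pi$ be the projection onto $X$ along $W_0$. Through $\Pi$, \eqref{rec} is the complexification of the real recursion
\[
\xi_j=e^{\tau_jA}\xi_{j-1}+e^{-\e_jA}\pi B_ju_j,\qquad\xi_j=e^{-\e_jA}\pi x(s_j^+)\in X .
\]
Taking real parts, we get \eqref{decay} for this recursion with real controls. Define
\[
\omega_j(\xi):=\inf\ \sup\ \kappa^{-l}|\xi_{j+l}|,\qquad\text{where }\xi_j=\xi .
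\]
Here the infimum is over real nonanticipative controls, and the supremum is over all errors and all $l\ge0$. The $\omega_j$ are norms on $X$, and they are $\hbar$-periodic in $j$. By their definition,
\[
\min_{u_j}\omega_j(\xi_j)\le\kappa\,\omega_{j-1}(\xi_{j-1})\quad\text{for every }\e_j .
\]

By \eqref{john}, there are positive semidefinite matrices $P_k$ with kernel $W_0$ such that the norms $|\xi|_k:=(\xi^\top P_k\xi)^{1/2}$ satisfy $|\cdot|_k\le\omega_k\le d|\cdot|_k$ on $X$. The matrix $\pi B_k$ is injective, because $G_k'$ is invertible. So the control that minimizes $|\xi_j|_j$ is given by \eqref{law}. It yields
\[
\omega_j(\xi_j)\le d\kappa\,\omega_{j-1}(\xi_{j-1})=\tfrac12\omega_{j-1}(\xi_{j-1}).
\]
Thus $\pi x$ decays exponentially. So do the controls, since they depend only on $\pi x$. The component of $x$ in $W_0$ solves an exponentially stable equation driven by these impulses. Hence it decays exponentially too. All constants are independent of the errors.

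(iii) Repeat the proof of (ii) with \eqref{rec2} and $\xi_j=\pi x(s_j^+)$. The minimizing control is now $-(B_j^\top P_jB_j)^{-1}B_j^\top P_jx(s_j)$, whose gain does not involve $\eta_j$.
\end{proof}

\subsection{Key proposition}

We call a $d\times d$ matrix \emph{unipotent} if it is upper triangular with unit diagonal. For $a\in\R^d$ and a unipotent $U$, put
\[
E(a):=\diag(e^{a_1},\dots,e^{a_d}),\qquad[a,U](y):=|E(a)Uy| .
\]
We write $\nu\sim_K\nu'$ if $K^{-1}\nu'\le\nu\le K\nu'$. We will use the following fact. If $a$ is nonincreasing and $S$ is lower triangular and invertible, then
\begin{equation}\label{tri}
|E(a)S\,\cdot|\sim_K|E(a)\,\cdot|,\quad\text{with $K$ depending only on $d$ and on bounds for }\|S^{\pm1}\| .
\end{equation}
Indeed, conjugation by $E(a)$ does not increase the modulus of any entry of a lower triangular matrix.

Fix $k$, and write $G=G_k$, $m=m_k$ and $N=d-m$. For a unipotent $U$, let $H'(\e)$ be the first $m$ rows of $Ue^{-\e D}G$, and let $H''(\e)$ be the remaining rows. If $H'(0)$ is invertible, define $\Gamma(\e):=-H''(\e)H'(\e)^{-1}$ near $\e=0$. Define row vectors $\phi_{s,i}$ by the Taylor expansion
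\begin{equation}\label{taylor}
\text{row $s$ of }\ (\Gamma(\e),I_N)\,U=\sum_{i\ge0}\e^i\phi_{s,i}.
\end{equation}
For a diagram $Y$, let $\Delta_Y(U)$ be the determinant formed by the first $|Y|$ entries of the rows $\phi_{s,i}$, $(s,i)\in Y$. It is a polynomial in the entries of $U$ and in $1/\det H'(0)$. We call $U$ \emph{$K$-regular} if
\[
\|U\|\le K,\qquad|\det H'(0)|\ge K^{-1},\qquad|\Delta_Y(U)|\ge K^{-1}\ \text{ for all diagrams }Y .
\]
For $U=I$, the row in \eqref{taylor} is $\phi_se^{\e(D-\lambda_{m+s})}$, so $\phi_{s,i}=\phi_s(D-\lambda_{m+s})^i/i!$. By row operations, $\Delta_Y(I)$ is a nonzero multiple of the determinant in \eqref{gp}. Hence \emph{$I$ is $K$-regular for some $K$}.

\begin{proposition}\label{key}
For each $K\ge1$ there are $K'\ge1$ and $\delta'\in(0,1)$, depending only on $D$, $G$ and $K$, with the following property. Let $a$ be nonincreasing, let $U$ be $K$-regular, let $\nu\sim_K[a,U]$ be a norm, and let $\delta_k=e^{-h}\le\delta'$. Then
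\[
\mathcal S_k\nu\sim_{K'}[b,V],\qquad b:=\mathcal R_{m,h}(a),
\]
where $V$ is unipotent and $\|V\|\le K'$.

Moreover, $V$ is given by a rational function of $U$ whose denominator is a product of powers of $\det H'(0)$ and of the $\Delta_Y(U)$. This function depends on $(a,h)$ only through the ordering of the numbers $a_r-ih$.
\end{proposition}

\begin{proof}
Write $\rho:=\delta_k$ and $\sigma_s:=a_{m+s}$. The constants in $\lesssim$ and $\asymp$ depend only on $D$, $G$ and $K$. Fix $y\in\C^d$. Let $w$ be the vector of the first $m$ entries of $Uy$, and put
\[
f_s(\e):=\sum_{i\ge0}\e^i\phi_{s,i}y .
\]

\medskip
\noindent\emph{Step 1. We eliminate the control.}

The matrices $H'(\e)^{-1}$ and $\Gamma(\e)$ are holomorphic and bounded in a complex disc around $0$, with radius and bound depending only on $D$, $G$ and $K$. We take $\delta'$ smaller than this radius. Apply \eqref{tri} to
\[
S=\begin{pmatrix}I_m&0\\ \Gamma(\e)&I_N\end{pmatrix}.
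\]
The first $m$ entries of $SU(y+e^{-\e D}Gu)$ form the vector $w+H'(\e)u$, which a suitable $u$ makes zero. The remaining entries are $f_1(\e),\dots,f_N(\e)$, whatever $u$ is. Hence
\begin{equation}\label{step1}
\mathcal S_k\nu(y)\asymp\max_s\max_{|\e|\le\rho}e^{\sigma_s}|f_s(\e)| .
\end{equation}
For $i\ge1$, the number $\phi_{s,i}y$ is the $i$-th Taylor coefficient of the $s$-th entry of $\Gamma(\e)w$. Cauchy's estimate gives $K_1\ge1$, depending only on $D$, $G$ and $K$, such that
\begin{equation}\label{cauchy}
|\phi_{s,i}y|\le K_1^i|w|\qquad(i\ge1).
\end{equation}

\medskip
\noindent\emph{Step 2. We select $d$ Taylor coefficients.}

Give the pair $(s,i)$ the weight $\sigma_s-ih$. Order all pairs by decreasing weight, and break ties by increasing $s$. Let $Y$ consist of the $N$ pairs with $i=0$ and the first $m$ pairs with $i\ge1$.

Since $\sigma$ is nonincreasing and $h>0$, the set $Y$ is a diagram, and so is each of its initial segments. In particular $Y=\{(s,i):0\le i\le i_s\}$ for some integers $i_s\le m$. The weights of the elements of $Y$, taken in order, are $b_1,\dots,b_d$.

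Let $\Phi$ be the $d\times d$ matrix with rows $\phi_{s,i}$, $(s,i)\in Y$, in this order. It is bounded. Its leading principal minors are, up to sign, among the determinants in the definition of regularity. So Gaussian elimination gives $\Phi=S_1V$, where $S_1$ is lower triangular, $V$ is unipotent, and $\|S_1^{\pm1}\|,\|V\|\lesssim1$. The matrix $V$ has the stated rational form. By \eqref{tri},
\begin{equation}\label{step2}
\mathcal N:=\max_{(s,i)\in Y}e^{\sigma_s}\rho^i|\phi_{s,i}y|\asymp|E(b)\Phi y|\asymp[b,V](y).
\end{equation}

\medskip
\noindent\emph{Step 3. We show that the selected coefficients control the others.}

The $m$ numbers $\phi_{s,i}y$ with $(s,i)\in Y$ and $i\ge1$ form a vector $\Theta w$, where $\Theta$ is a bounded $m\times m$ matrix. After a permutation of its rows, $\Phi U^{-1}$ equals
\[
\begin{pmatrix}\Theta&0\\ \Gamma(0)&I_N\end{pmatrix}.
\]
So $|\det\Theta|=|\det\Phi|\ge K^{-1}$, and hence $|w|\lesssim|\Theta w|$.

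Let $\beta$ be the smallest weight of these $m$ pairs. Then $e^\beta|w|\lesssim\mathcal N$. Also, by the choice of $Y$, we have $\sigma_s-(i_s+1)h\le\beta$ for every $s$. With \eqref{cauchy}, this gives, for $i>i_s$,
\begin{equation}\label{step3}
e^{\sigma_s}\rho^i|\phi_{s,i}y|\le e^\beta\rho^{\,i-i_s-1}K_1^i|w|\lesssim(K_1\rho)^{i-i_s-1}\mathcal N .
\end{equation}

\medskip
\noindent\emph{Step 4. We conclude.}

Let $K_1\delta'\le1/2$. Summing the Taylor series and using \eqref{step1} and \eqref{step3}, we get $\mathcal S_k\nu(y)\lesssim\mathcal N$.

Conversely, by \eqref{step3} and $i_s\le m$,
\[
\Big|e^{\sigma_s}f_s(\theta\rho)-\sum_{i=0}^{m+1}\theta^i\,e^{\sigma_s}\rho^i\phi_{s,i}y\Big|\lesssim\rho\,\mathcal N\qquad(-1\le\theta\le1).
\]
The coefficients of a polynomial of degree at most $m+1$ are bounded by a constant times its maximum modulus on $[-1,1]$. Hence $\mathcal N\lesssim\mathcal S_k\nu(y)+\rho\,\mathcal N$. For $\delta'$ small enough, the last term can be absorbed. Now \eqref{step2} finishes the proof.
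\end{proof}

\subsection{Proofs of Theorems \ref{T2}--\ref{T3}}

\begin{proof}[Proof of Theorem \ref{T3}]
We use the norms $\nu^l$ and the vectors $a^l$ of \eqref{iter}. For unipotent $V$, note that
\begin{equation}\label{conj}
[b,V](Z_ky)=[\,b+\tau_k\alpha,\ Z_k^{-1}VZ_k\,](y),\qquad
(Z_k^{-1}VZ_k)_{rr'}=e^{(\lambda_{r'}-\lambda_r)\tau_k}V_{rr'} .
\end{equation}

\medskip
\noindent\emph{Step 1. We prove (i).}

Choose $K\ge d$ such that every unipotent $U$ with $\|U-I\|\le1/K$ is $K$-regular for all of $G_1,\dots,G_\hbar$. Take $K'$ and $\delta_0=\delta'$ from Proposition \ref{key}, valid for all $k$. We claim that there are $c,T_0>0$, depending only on the pair, such that if $\min_k\tau_k\ge T_0$, then for all $l$,
\begin{equation}\label{ind}
\nu^l\sim_d[\hat a^l,U^l],\qquad\|U^l-I\|\le1/K,\qquad|\hat a^l-a^l|_\infty\le cl,
\end{equation}
with $\hat a^l$ nonincreasing and $U^l$ unipotent.

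For $l=0$, take $\hat a^0=0$ and $U^0=I$. Suppose that \eqref{ind} holds for $l$. Proposition \ref{key} gives $\mathcal S_k\nu^l\sim_{K'}[b,V]$, where $b=\mathcal R_{m_k,g_k}(\hat a^l)$. In particular, $\mathcal S_k\nu^l$ is a norm.

We must stop the constant $K'$ from growing with $l$. By \eqref{john} and the Cholesky factorization, there are $b'\in\R^d$ and a unipotent $V'$ with $\mathcal S_k\nu^l\sim_d[b',V']$. The upper triangular matrix
\[
R:=E(b')V'V^{-1}E(b)^{-1}
\]
then satisfies $\|R^{\pm1}\|\le dK'$. Its diagonal shows that $|b'-b|_\infty\le c:=\log(dK')$. For $r<r'$ we have $b_{r'}\le b_r\le b'_r+c$, so
\[
|(V'V^{-1})_{rr'}|=e^{b_{r'}-b'_r}|R_{rr'}|\le(dK')^2 .
\]
Thus $\|V'\|$ is bounded in terms of $d$ and $K'$.

Put $\hat a^{l+1}:=b'+\tau_k\alpha$ and $U^{l+1}:=Z_k^{-1}V'Z_k$. By \eqref{conj}, $\nu^{l+1}\sim_d[\hat a^{l+1},U^{l+1}]$. Since $\lambda_1>\dots>\lambda_d$, a large $T_0$, independent of $l$, makes $\hat a^{l+1}$ nonincreasing and gives $\|U^{l+1}-I\|\le1/K$. Finally, $|\hat a^{l+1}-\mathcal M_k(\hat a^l)|_\infty\le c$, and $\mathcal M_k$ is nonexpansive. This proves \eqref{ind} for $l+1$.

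Since $K\ge2$, \eqref{ind} yields, for $J=\hbar L$,
\[
\frac1{2d}\,e^{(\mathcal M^L0)_d-cJ}|y|\le\nu^J(y)\le2d\,e^{(\mathcal M^L0)_1+cJ}|y| .
\]
Put $C:=\hbar c+\hbar\log(2d)+1$, and enlarge $T_0$ so that $T_0\ge2$ and $T_0\alpha_d\ge C$. If $\chi\le-C$, then Lemma \ref{Ldp}(ii) applies for large $L$. If $\chi\ge C$, then by Lemma \ref{Lsort}(ii), Lemma \ref{Ldp}(i) applies for large $L$. This proves (i), with the law \eqref{law}.

\medskip
\noindent\emph{Step 2. We prove (ii).}

Let $a^l$ be the vectors for $(\Lambda_\hbar,g)$. By Lemma \ref{Lsort}, we can fix a positive multiple $J$ of $\hbar$ such that
\begin{equation}\label{sign}
a^J_1<0\ \text{ if }\chi<0,\qquad a^J_d>0\ \text{ if }\chi>0 .
\end{equation}
For $(T\Lambda_\hbar,Tg)$, the corresponding vectors are $Ta^l$. So the orderings used in Proposition \ref{key} do not depend on $T$. Let $V_l(\cdot)$ be the rational function that the proposition provides at step $l$. With $Z_k=e^{T\tau_kD}$, put
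\[
U^0:=I,\qquad U^{l+1}:=Z_k^{-1}V_l(U^l)Z_k\qquad(0\le l<J).
\]
This conjugation multiplies the entry $(r,r')$, $r<r'$, by $\zeta_{k,r}\cdots\zeta_{k,r'-1}$, where
\[
\zeta_{k,r}=\zeta_{k,r}(T):=e^{(\lambda_{r+1}-\lambda_r)T\tau_k},\qquad|\zeta_{k,r}|\le1 .
\]

For a moment, regard the $\zeta_{k,r}$ as indeterminates. Since $I$ is regular, induction on $l$ shows three things. The entries of $U^l$ are rational functions of $\zeta$ without a pole at $\zeta=0$. We have $U^l=I$ at $\zeta=0$. All determinants in the definition of regularity of $U^l$ are nonzero at $\zeta=0$.

Hence, for $l\le J$, these entries, these determinants and the reciprocals of these determinants have a common polynomial denominator $Q$ with $Q(0)=1$. Consequently, for each $\theta>0$ there is $K(\theta)$ such that $U^0,\dots,U^J$ are defined and $K(\theta)$-regular whenever $|Q(\zeta(T))|\ge\theta$.

For such $T$, if $T$ is also large, we may apply Proposition \ref{key} and \eqref{conj} $J$ times. We find that $\nu^0,\dots,\nu^J$ are norms and that
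\[
\nu^J\sim_{K''}[Ta^J,U^J],
\]
where $K''$ depends on $\theta$ and $J$ but not on $T$. By \eqref{sign} and Lemma \ref{Ldp}, there is $T(\theta)$ such that the conclusion of (ii) holds whenever
\[
T\ge T(\theta)\quad\text{and}\quad|Q(\zeta(T))|\ge\theta .
\]
The union of these sets over $\theta=1,\frac12,\frac13,\dots$ has density one, provided that the upper density of $\{T:|Q(\zeta(T))|<\theta\}$ tends to zero with $\theta$. We now check this.

By the ordering of the eigenvalues, each nonconstant monomial in $\zeta(T)$ equals $e^{zT}$, where either $\operatorname{Re}z<0$, or $\operatorname{Re}z=0$ and $\operatorname{Im}z<0$. Therefore
\[
Q(\zeta(T))=q(T)+o(1)\quad\text{as }T\to\infty,\qquad q(T)=\sum_pc_pe^{\mathrm i\omega_pT},
\]
where the sum is finite, the $\omega_p$ are real and distinct, and the constant term is $1$.

All translates of $q$ lie in the compact family of functions $f(t)=\sum_pc_pv_pe^{\mathrm i\omega_pt}$ with $|v_p|=1$. Each such $f$ is analytic and not identically zero. So the measure of $\{t\in[0,1]:|f(t)|\le2\theta\}$ decreases to zero as $\theta\downarrow0$. This measure is upper semicontinuous in $f$. By Dini's theorem, the convergence is uniform over the family. This gives the density statement, and (ii) follows.

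\medskip
\noindent\emph{Step 3. We obtain constant gains when all tolerances equal $\rho$.}

By Lemma \ref{Lshort}, there is $C_0$, depending only on $D$, such that for small $\rho$ and every seminorm $p$,
\begin{equation}\label{double}
\max_{|\e|\le4\rho}p(e^{\e D}y)\le C_0\max_{|\e|\le\rho}p(e^{\e D}y).
\end{equation}
Call a norm $\nu$ \emph{steady} if $\nu(e^{\e D}y)\le C_0\nu(y)$ for all $y$ and all $|\e|\le2\rho$. After enlarging $C_0$, the Euclidean norm is steady.

Apply \eqref{double} to $p(y)=\min_u\nu(y+G_ku)$. It shows that $\mathcal S'_k\nu(Z_k\,\cdot)$ satisfies the inequality defining steadiness, with the same $C_0$, for every norm $\nu$. If $\nu$ itself is steady, then for $|\e|\le\rho$,
\[
\min_u\nu(e^{\e D}\cdot+\,G_ku)\sim_{C_0}\min_u\nu(\cdot+e^{-\e D}G_ku).
\]
Together with \eqref{double}, this gives $\mathcal S_k'\nu\sim_{C_0^2}\mathcal S_k\nu$.

So Proposition \ref{key} holds for $\mathcal S_k'$ on steady norms, with a larger $K'$ and a smaller $\delta'$. All norms produced by \eqref{iter} with $\mathcal S'_k$ are steady. Hence Steps 1 and 2 apply to them unchanged, and Lemma \ref{Ldp}(iii) provides the constant gains. We take the larger of the two sets of constants $C$, $T_0$, and the smaller $\delta_0$.
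\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\bar\chi$ be as in Lemma \ref{Lsort}(iii). By that lemma, $\chi\ge\bar\chi$ always, and $\chi=\bar\chi$ when $\bar\chi\le0$. For $\delta=e^{-g}$, we have
\[
\delta_1\cdots\delta_\hbar\,e^{\gamma t_\hbar}=\exp\Big(\frac{d-m}m\,\bar\chi\Big).
\]
Thus (i) and (ii) follow from the corresponding parts of Theorem \ref{T3}.
\end{proof}

\section{Conclusions and perspectives}

With exact timing, the stabilizability of a pair $(A,\{B_k\}_{k=1}^\hbar)$ depends only on the pooled control matrix. With inexact timing, it also depends on who holds which inputs. For $A$ without imaginary eigenvalues, a chain of invariant subspaces decides whether punctuality is needed. Under \textbf{(H)} and for sparse timetables, a sorting map measures how much is needed. If the persons have equal numbers of inputs, only the product of their tolerances matters.

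We leave the following questions open.
\begin{itemize}
\item Find the exact rate without general position. The most interesting case is a team in which no person can stabilize the system alone.
\item Treat multiple unstable eigenvalues, eigenvalues on the imaginary axis, and timetables that mix long and short gaps.
\item Decide whether constant gains attain the product law when the tolerances are unequal. Our law for that case reads the current error.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Bl} F. Blanchini, Nonquadratic Lyapunov functions for robust control, \emph{Automatica} 31 (1995), 451--461.

\bibitem{Briat} C. Briat, Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints, \emph{Automatica} 49 (2013), 3449--3457.

\bibitem{GG} S. Gaubert and J. Gunawardena, The Perron--Frobenius theorem for homogeneous, monotone functions, \emph{Trans. Amer. Math. Soc.} 356 (2004), 4931--4950.

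\bibitem{Hetel} L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard and S. I. Niculescu, Recent developments on the stability of systems with aperiodic sampling: an overview, \emph{Automatica} 76 (2017), 309--335.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, New York, 1948, 187--204.

\bibitem{NE} G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, \emph{SIAM J. Control Optim.} 43 (2004), 413--436.

\bibitem{OF} Y. Oishi and H. Fujioka, Stability and stabilization of aperiodic sampled-data control systems using robust linear matrix inequalities, \emph{Automatica} 46 (2010), 1327--1333.

\bibitem{OWYH} K. Okano, M. Wakaiki, G. Yang and J. P. Hespanha, Stabilization of networked control systems under clock offsets and quantization, \emph{IEEE Trans. Automat. Control} 63 (2018), 1708--1723.

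\bibitem{QZC} T. Qi, J. Zhu and J. Chen, Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers?, \emph{IEEE Trans. Automat. Control} 62 (2017), 1314--1328.

\bibitem{QWY} S. Qin, G. Wang and H. Yu, Stabilization on periodic impulse control systems, arXiv:1907.04580 (2019).

\bibitem{QGC} L. Qiu, G. Gu and W. Chen, Stabilization of networked multi-input systems with channel resource allocation, \emph{IEEE Trans. Automat. Control} 58 (2013), 554--568.

\bibitem{SL} D. Schwarzmann and J. Lunze, Robust control design for LTI systems with sampling-time jitter, arXiv:2611.17046 (2026).

\bibitem{WOH} M. Wakaiki, K. Okano and J. P. Hespanha, Stabilization of systems with asynchronous sensors and controllers, arXiv:1601.07888 (2016).

\end{thebibliography}
\end{document}
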